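# The Dimensional Effect in Pattern Recognition by Tree Search

Claude

*Autonomous unpublished manuscript*

*Abstract.* A pattern is to be identified among $Q$ equally likely categories from $K$ measurements with independent errors of a common known law. The categories are filed in a search tree of nearly linear size. The tree may be fitted to the file in any way, but the order in which two nodes are opened may depend only on the measurements, a small directory, and the paths to those nodes. We determine the exact exponential rate $D^K$ of the search needed, on the hardest files and apart from a factor $\ln Q$, to approach the best possible accuracy. The result covers additive errors with a bounded density and finite variance, and measurements with finitely many values. For these additive errors $D\ge\sqrt2$, with equality only when the errors are normal.

## 1. *Introduction*

In the recognition of faces or fingerprints the number of categories is very large, and the cost of recognition is mainly the cost of searching the file. Bledsoe [1] measured this cost by the average fraction of the file that lies nearer to the measurement than the true record does. For normal densities and small errors he found a penalty of $\sqrt2$ for each measurement, which he called the dimensional effect. He conjectured that every system built on a series of measurements, decision trees included, suffers a penalty of this kind.

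His measure charges nothing for producing the records in order of distance. In practice they must be reached through an index, and this can be expensive even when the true record is almost always the nearest one. Here we count the work done in the index, for the tree schemes defined in Section 2. Under the assumptions of Section 3, each error law has a constant $D$, given by an entropy formula for a single measurement, with the following properties.

(a) *Every* file can be stored in a tree of fewer than $2Q$ nodes and searched in $(D+o(1))^K\ln Q$ steps, with accuracy within $o(1)$ of an exhaustive search (Theorem 3).

(b) For certain random files, on which exhaustive search almost always succeeds, no tree of nearly linear size achieves a smaller base. The tree may have any depth and may be designed after the file is known (Theorem 4).

(c) For additive errors $D\ge\sqrt2$, with equality only in the normal case. For measurements with finitely many values $D>1$, unless the measurement is in effect free of error (Theorems 5 and 6).

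Thus the conjecture holds for the work of a tree search, and Bledsoe's constant reappears as the smallest value that additive errors allow. Earlier work is compared in Section 4. Section 5 treats the use of extra storage.

## 2. *General Case*

A *file* is a list of records $X_1,\dots,X_Q$, where $Q\ge2$. A category $i$ is chosen uniformly, and a measurement $x$ is drawn with density $g(x\mid X_i)$. Densities and volumes $|A|$ refer to Lebesgue measure, or to counting measure on a finite set.

Let $W_i$ be the set of $x$ for which $i$ maximizes $g(x\mid X_i)$, ties going to the least index. The best accuracy attainable by any method is
$$P^*=\Pr(x\in W_i).$$

*Definition 1.* A *tree* is a finite rooted binary tree together with a *directory* of $d$ bits. Each node carries a word of $b\ge1$ bits and may also *name* one category. The *history* of a node consists of the directory and of the words and left or right turns on the path from the root to that node, inclusive.

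*Definition 2.* A *search rule* specifies, for every tree and every $x$, an order in which the nodes are opened, one per step. Parents are opened before their children. Whether $u$ is opened before $v$ must be a measurable function of $x$ and the histories of $u$ and $v$. The answer after $T$ steps is the most likely of the categories named so far, with ties broken as above.

The rule need not be easy to compute, and it may be random, but it is independent of the file. The tree may depend arbitrarily on both the file and the rule.

Depth-first and breadth-first search are included. So is best-first search with any priority computed from $x$ and the history, because removing other branches does not change which of two nodes comes first. This covers priority search in coordinate trees, ball trees, cluster hierarchies and forests of these. The directory may hold a quantizer or other model trained on the file.

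Question: How many steps are needed to approach the accuracy $P^*$?

We first give a sufficient condition. Fix a countable family of labeled sets, called *cells*, each of finite positive volume. Let $M(x)$ be the number of cells containing $x$.

THEOREM 1. *Suppose each $X_i$ is filed under $R$ cells, not necessarily distinct, of a common volume $a_i$. Suppose that, with probability at least $1-\epsilon$, where $0<\epsilon\le1$,*
$$x\text{ lies in a cell of }X_i,\qquad R\,a_i\,g(x\mid X_i)\le T,\qquad M(x)\le T. \tag{1}$$
*Then there are a rule, depending only on the cells, and a tree with fewer than $2RQ$ nodes, whose accuracy after $(2T/\epsilon)(2+\log_2RQ)$ steps is at least $P^*-2\epsilon$. Each word consists of two labels, and there is no directory.*

PROOF. Order the cells by volume, and those of equal volume by label. Make one leaf for each of the $RQ$ entries, naming its category. Sort the leaves by cell and build a balanced tree over them. At each node store the first and last cell occurring below it.

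Call a node *live* if some cell in this interval contains $x$. Open the live nodes first and the others afterward, each group in left-to-right preorder. This is a search rule.

Let $N_i(x)$ be the number of leaves whose cell contains $x$ and has volume at most $a_i$. A live node either has a live leaf below it, or has in its interval an unoccupied cell containing $x$. An unoccupied cell lies in at most one interval on each level. Hence, when (1) holds, a leaf naming $i$ is opened within
$$(M(x)+N_i(x))(2+\log_2RQ)$$
steps.

Write $A_\lambda$ for the cell of the leaf $\lambda$. The integral of $N_i(x)$ over the event that (1) holds and $x\in W_i$ is at most
$$\frac1Q\sum_i\frac{T}{Ra_i}\sum_{\lambda:\,|A_\lambda|\le a_i}|A_\lambda\cap W_i|
\;\le\;\frac{T}{RQ}\sum_\lambda\sum_i\frac{|A_\lambda\cap W_i|}{|A_\lambda|}=T.$$
So the part of this event on which $N_i(x)>T/\epsilon$ has probability at most $\epsilon$. On the rest of it, $i$ is named in time and is the answer. Q.E.D.

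The same proof applies when the cells and the filing are random, independently of $i$ and $x$. The probabilities then include this randomness.

We turn to a necessary condition. Let the records be drawn independently from a distribution $\mu$. Fix a set $\Omega$ of measurements, of finite volume, and a set $\Gamma$ of "typical" pairs $(X,x)$, all having $x\in\Omega$.

*Definition 3.* For $A\subset\Omega$ let
$$\pi_A(X)=\Pr\big(x\in A,\ (X,x)\in\Gamma\mid X\big).$$
Let $t(A)$ be the least $t\ge0$ for which $\mu\{\pi_A>t\}\le1/Q$.

The number $t(A)$ increases with $A$ and is at most 1. Roughly, it is the best service that $A$ gives to any record when $A$ is chosen without seeing the file. A set fitted to the file can serve some records much better, and we need to limit how many.

*Definition 4.* A *marked tree* is a tree in which some nodes are marked. For a fixed rule, let $A_v$ be the set of $x\in\Omega$ for which no marked node is opened up to and including $v$. Category $i$ is *exposed* at $v$ if $v$ names $i$ or if $\pi_{A_v}(X_i)>t(A_v)$.

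The sets $A_v$ decrease along each path. By Definition 2 they are unchanged when we pass to a subtree containing the root and all marked nodes.

LEMMA 1. *Fix a rule. Except for files of total probability at most $2^{-b}$, every marked tree with $n$ nodes exposes at most $d+9bn$ categories, for all $n$.*

PROOF. Ignoring names, there are at most $2^d(8\cdot2^b)^n$ marked trees with $n$ nodes. For any one of them, let $N$ count the records in $\bigcup_v\{\pi_{A_v}>t(A_v)\}$. This set has $\mu$-measure at most $n/Q$, so $\mathbf E\,2^N\le e^n$. The probability that $N>d+(2b+6)n$ for some tree is therefore at most
$$\sum_{n\ge1}\big(\tfrac e8\,2^{-b}\big)^n<2^{-b}.$$
Names expose at most $n$ further categories, and $2b+7\le9b$. Q.E.D.

For the whole tree this bound is useless, since that tree may have more than $Q$ nodes. We shall show instead that a successful search forces a small random subtree to expose many categories. The random marks are used in the manner of Clarkson and Shor [2], and the second-moment calculation is that of Lyons for percolation on trees [3].

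THEOREM 2. *Suppose $t(A)\le\alpha+\beta|A|$ for all $A\subset\Omega$, where $\alpha,\beta\ge0$. Fix a rule, and a file which is not exceptional in Lemma 1. Take any tree with at most $S$ nodes and at most $\ell$ nodes on a path, and let $T'\ge2T\ge2$. The probability that $(X_i,x)\in\Gamma$ and $i$ is named within $T$ steps is at most*
$$\frac{108(1+\ln S)}{Q}\left[d+b\left(1+\alpha S+\beta|\Omega|T'+\frac{S\min(\ell,T)}{T'}\right)\right]. \tag{2}$$

PROOF. A node whose path has more than $T$ nodes is never opened in time. We delete all such nodes and assume $\ell\le T$.

First fix any set of $s$ marked nodes. Let $c_i$ be the probability, given the category $i$, that $(X_i,x)\in\Gamma$ and $x\in A_v$ for some $v$ naming $i$.

Put $p_v=1$ at the root and $p_v=\max(t(A_v),1/S)$ elsewhere. Write $v'$ for the parent of $v$. Retain the edge from $v'$ to $v$ with probability $p_v/p_{v'}$, independently for all edges, and let $\mathcal C$ be the component of the root. Then $\Pr(v\in\mathcal C)=p_v$. We claim that
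$$\Pr(i\text{ is exposed at a node of }\mathcal C\text{ or at a child of one})\ge\frac{c_i}{1+\ln S}. \tag{3}$$

This is clear if $c_i=0$ or if $i$ is exposed at the root. Otherwise, for each $x$ counted in $c_i$, take the first node $v$ in a fixed enumeration which names $i$ and has $x\in A_v$. Follow the path from the root to $v$ until $i$ is first exposed, and call the preceding node $v(x)$.

Let $\phi(v)$ be the probability, given $i$, that $v(x)$ is defined and equals $v$. Let $\Phi(u)$ be the sum of $\phi$ over $u$ and its descendants. If $\Phi(u)>0$, then $i$ is not exposed at $u$, and every $x$ contributing to $\Phi(u)$ lies in $A_u$. Hence
$$\Phi(u)\le\pi_{A_u}(X_i)\le t(A_u)\le p_u .$$

Let $Z=\sum_{v\in\mathcal C}\phi(v)/p_v$, so that $\mathbf EZ=c_i$. Writing $v\wedge w$ for the last common ancestor of $v$ and $w$, we have
$$\begin{aligned}
\mathbf EZ^2&=\sum_{v,w}\frac{\phi(v)\phi(w)}{p_{v\wedge w}}
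=c_i^2+\sum_{u\ne\text{root}}\Phi(u)^2\Big(\frac1{p_u}-\frac1{p_{u'}}\Big)\\
&\le c_i+\sum_{u\ne\text{root}}\Phi(u)\ln\frac{p_{u'}}{p_u}
=c_i+\sum_v\phi(v)\ln\frac1{p_v}\le c_i(1+\ln S).
\end{aligned}$$
If $Z>0$, then $i$ is exposed at a child of a node of $\mathcal C$. Since $\Pr(Z>0)\ge(\mathbf EZ)^2/\mathbf EZ^2$, (3) follows.

Now adjoin to $\mathcal C$ the children of its nodes and the paths to all marked nodes. The resulting subtree has the same sets $A_v$, and its expected size is at most $3(2+\sum_vt(A_v))+\ell s$. Lemma 1 and (3) give
$$\sum_ic_i\le(1+\ln S)\Big[d+9b\Big(6+3\alpha S+3\beta\sum_v|A_v|+\ell s\Big)\Big]. \tag{4}$$

Finally, mark each node independently with probability $1/T'$. If $v$ is the $j$th node opened for $x\in\Omega$, then $\Pr(x\in A_v)=(1-1/T')^j$. Thus $\mathbf E\sum_v|A_v|\le T'|\Omega|$, and also $\mathbf Es\le S/T'$. For $j\le T$ we have $(1-1/T')^j\ge\frac12$, so the probability in the theorem is at most $(2/Q)\,\mathbf E\sum_ic_i$. Averaging (4) gives (2). Q.E.D.

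## 3. *Multidimensional Case*

Now let $X=(X(1),\dots,X(K))$ and $x=(x(1),\dots,x(K))$. Entropy $H$ (differential entropy for real variables) and mutual information $I$ are in natural units. Limits are taken as $K\to\infty$.

*Assumption.* The $K$ coordinates are measured independently, according to one fixed law of one of two kinds.

1. *Additive case.* Each error $x(k)-X(k)$ is independent of $X$ and is distributed as a variable $G$ with a bounded density, mean 0 and finite variance $\sigma_E^2$. We write $h=H(G)$.
2. *Finite case.* The coordinates range over finite sets, and $x(k)$ is obtained from $X(k)$ by a stochastic matrix $w$.

*Definition 5.* In the additive case let
$$\ln D=\inf\{H(V+G\mid U)-h\;:\;H(V\mid U)\ge h\},$$
where $(U,V)$ is independent of $G$ and $V$ is a bounded real variable. In the finite case let $\ln D=\sup_P\tau(P)$, where
$$\tau(P)=\min\{I(V;Y\mid U)\;:\;I(U;V)\le I(V;Y)\}.$$
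Here $V$ has law $P$, $Y$ is obtained from $V$ by $w$, and $U,V,Y$ is a Markov chain.

The minimization defining $\tau$ is the one studied in [4]. It suffices that $U$ take one more value than $V$ does, so the minimum is attained and $\tau$ is lower semicontinuous. In the additive case three values of $U$ suffice, by Carathéodory's theorem applied to the pair of conditional entropies.

One may think of $U$ and $V$ as describing a bin and the position of a record in it. The constraint prevents the bins from being finer than the measurement can resolve. The quantity minimized describes how far the errors spread the contents of a bin.

### 3.1 *The Dimensional Effect*

THEOREM 3. *Let $D'>D$. For each $K$ there is a random search rule under which every file has a tree of fewer than $2Q$ nodes, with accuracy at least $P^*-o(1)$ after $D'^K\ln Q$ steps. The accuracy is averaged over the rule, and the $o(1)$ is independent of the file and of $Q$. No directory is used. The words have $O(K\ln(K+\xi))$ bits, where $\xi$ is the largest absolute coordinate in the file (take $\xi=1$ in the finite case).*

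PROOF. Fix $\eta>0$ with $De^{6\eta}<D'$, and fix an integer $m$. Split the coordinates into $m$ nearly equal blocks. We construct cells independently in each block and use their products. The division into blocks serves only to make the cells easy to list, as in [5]. Let $n$ be the length of a block.

*Additive case.* Choose $(U,V)$, with $U$ taking three values, such that
$$H(V\mid U)\ge h,\qquad H(V+G\mid U)\le h+\ln D+\eta.$$
We may suppose $0\le V<L_0$, and then $L_0\ge e^h$. Take $u_1,\dots,u_n$ whose frequencies tend to the law of $U$. Let $\mathbf V$ have independent coordinates, the $k$th distributed as $V$ given $U=u_k$. Let $\mathbf G$ be the error vector of the block, and let $f$ be the density of $\mathbf V+\mathbf G$.

For a large constant $c$ put
$$B=\{y:\ f(y)\ge D^{-n}e^{-n(h+2\eta)},\ \|y\|^2\le cn\}.$$
Then $|B|\le D^ne^{n(h+2\eta)}$. By the law of large numbers, $\Pr(\mathbf V+\mathbf G\notin B)\le\epsilon_n^2$ for some positive $\epsilon_n\to0$. Let
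$$C=\{v\in[0,L_0)^n:\ \Pr(v+\mathbf G\notin B)\le\epsilon_n\}.$$
With probability tending to 1, the vector $\mathbf V$ lies in $C$ and its density there is at most $e^{-n(h-\eta)}$. Hence $|C|\ge\frac12e^{n(h-\eta)}$ for large $n$.

Choose $N=\lceil L_0^ne^{-n(h-2\eta)}\rceil$ independent uniform points of $[0,L_0)^n$ and repeat them periodically. For each resulting point $z$ make a cell $z+B$.

File the block of $X$ under a point $z$ with $X-z\in C$. Such a point is missing with probability at most $\exp(-\frac12e^{n\eta})$, and in that event we use a fixed cell. The measured block therefore lies in the chosen cell with probability tending to 1, uniformly in $X$.

The expected number of cells containing any given point is
$$N|B|/L_0^n\le2D^ne^{4n\eta}.$$
With probability tending to 1 the density of $\mathbf G$ is at most $e^{-n(h-\eta)}$, and its product with $|B|$ is then at most $D^ne^{3n\eta}$.

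*Finite case.* For each of the polynomially many types $P$ of length $n$, choose a minimizing $U$. Draw $\lceil e^{n(I(U;V)+\eta)}\rceil$ sequences $u$, with independent letters distributed as $U$. The cell of $u$ is the set of measured sequences jointly typical with $u$; empty cells are discarded. File a block of type $P$ under a sequence drawn for $P$ which is jointly typical with it, or under a fixed cell if there is none.

The standard estimates for typical sequences, which are uniform in the distributions [6, Ch. 2], give the following.

- Each $u$ is jointly typical with the block with probability at least $e^{-n(I(U;V)+o(1))}$. So a suitable $u$ exists, and its cell contains the measured block, with probability tending to 1.
- Each cell has at most $e^{n(H(Y\mid U)+o(1))}$ elements, and contains any given sequence with probability at most $e^{-n(I(U;Y)-o(1))}$.
- With probability tending to 1, the measured block has conditional probability at most $e^{-n(H(Y\mid V)-\eta)}$.

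Now $H(Y\mid U)-H(Y\mid V)=\tau(P)$, and
$$I(U;V)-I(U;Y)\le I(V;Y)-I(U;Y)=\tau(P).$$
So the bounds $2D^ne^{4n\eta}$ and $D^ne^{3n\eta}$ hold in this case also.

In both cases, multiply over the blocks and apply Markov's inequality to $M(x)$. We obtain (1) with $R=1$, $T=D^Ke^{5\eta K}$, and $\epsilon\to0$ independently of the file. We may take $\epsilon\ge1/K$. The labels used have the stated length, and Theorem 1 finishes the proof. Q.E.D.

This rule hides no large computation. The cells of one block which contain $x$ can be listed in $e^{O(K/m)}$ operations, from a table of that size, and the constant in the exponent does not depend on $m$. An ordinary program forms the products of these lists and looks each one up. For large $m$ it runs in time $O(D'^K\ln Q)$, if real arithmetic and the evaluation of a few fixed one-dimensional densities have unit cost.

For the converse we need an estimate of the kind introduced in [7]. We obtain it by the method of Liu, van Handel and Verdú [8], which uses the following case of reverse hypercontractivity [9; 8]. Let $x$ have independent coordinates, and let $x^*$ be obtained by drawing each coordinate afresh, independently, with probability $p\in(0,1)$. Then for every measurable $A$,
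$$\mathbf E\ln\Pr(x^*\in A\mid x)\ge\frac1p\ln\Pr(x\in A). \tag{5}$$

LEMMA 2. *Fix $\eta>0$, and in the additive case restrict $X$ to $[0,L]^K$. There is $\gamma>0$, independent of $K$, with the following property. Suppose $|E|>0$ and $\Pr(x\in A\mid X)\ge e^{-\gamma K}$ for all $X\in E$. Draw $X$ uniformly from $E$ and, independently, $k$ uniformly from $1,\dots,K$. Put*
$$U=(k,X(1),\dots,X(k-1)),\qquad V=X(k),\qquad Y=x(k).$$
*Then*
$$\ln|E|=K\,H(V\mid U),\qquad \ln|A|\ge K\,(H(Y\mid U)-\eta).$$

PROOF. The equality is the chain rule. Given the first $k-1$ coordinates of $X$, the first $k-1$ coordinates of $x$ are independent of $x(k)$. So the chain rule also gives $H(x)\ge K\,H(Y\mid U)$. It remains to show that $H(x)\le\ln|A|+\eta K$.

Let $c$ bound the density of one measurement. In the finite case put $q=1$. In the additive case put $q(y)=\exp(-\lambda\operatorname{dist}(y,[0,L]))$ with $\lambda=\eta/(3\sigma_E)$. In both cases $q\le1$, $\int q<\infty$, and $-\mathbf E\ln q(x(j))\le\eta/3$ for each $j$. Define
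$$F(y)=\sum_{J\subset\{1,\dots,K\}}(1-p)^{K-\#J}(pc)^{\#J}\int1_A(y)\,dy_J,$$
where the coordinates in $J$ are integrated out.

For each $X$ we have $F(x)\ge\Pr(x^*\in A\mid x,X)$. Thus (5), applied for fixed $X\in E$, gives $\mathbf E\ln F(x)\ge-\gamma K/p$. Also $\tilde F(y)=F(y)\prod_jq(y(j))$ has integral at most $|A|(1+pc\int q)^K$. By Gibbs' inequality,
$$H(x)\le\ln\int\tilde F-\mathbf E\ln\tilde F(x)\le\ln|A|+K\Big(pc\int q+\frac\gamma p+\frac\eta3\Big).$$
Choose $p$ small, and then $\gamma$ small. Q.E.D.

THEOREM 4. *Let $1\le D'<D$. There are $\delta>0$ and, for each large $K$, a random file of $Q=e^{\Theta(K)}$ records with uniformly bounded coordinates, such that $P^*\to1$ in probability and the following holds. Take any search rule with*
$$b\le e^{\delta K},\qquad d\le Q/K^2.$$
*With probability tending to 1, every tree of at most $Qe^{\delta K}$ nodes names the true category within $D'^K$ steps with probability $o(1)$. The bounds are uniform in the rule and the tree.*

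PROOF. Fix $\eta>0$ with $D'<De^{-6\eta}$. In each case $\mu$ will be uniform on a set $\Xi$, and $\Gamma=\Xi\times\Omega$. Put $\alpha=e^{-\gamma K}$, with $\gamma$ from Lemma 2. If $t(A)>\alpha$, that lemma applies to $E=\{\pi_A>\alpha\}$, and $|E|\ge|\Xi|/Q$.

*Additive case.* Let $\Xi=[0,L]^K$, $Q=\lfloor L^Ke^{-K(h+\eta)}\rfloor$, and
$$\Omega=\Big\{y:\ \sum_k\operatorname{dist}(y(k),[0,L])\le2\sigma_EK\Big\}.$$
Then $\Pr(x\in\Omega\mid X)\to1$ uniformly on $\Xi$. Integrating $\exp(-L^{-1/2}\sum_k\operatorname{dist}(y(k),[0,L]))$ gives
$$|\Omega|\le e^{2\sigma_EK/\sqrt L}(L+2\sqrt L)^K.$$
Fix $L$ so large that $|\Omega|\le L^Ke^{\eta K}$ and $Q\ge e^{\eta K}$.

With probability tending to 1 the error vector lies in a fixed set of volume at most $e^{K(h+\eta/2)}$. The probability that $x-X_j$ lies in this set for some $j\ne i$ is at most $e^{-\eta K/2}$. Hence $\mathbf EP^*\to1$.

If $t(A)>\alpha$, Lemma 2 gives $H(V\mid U)\ge h$. By Definition 5 it then gives
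$$|A|\ge a:=D^Ke^{K(h-\eta)}.$$

*Finite case.* By lower semicontinuity, for large $K$ there is a type $P$ of length $K$ with $\tau(P)>\ln D-\eta$. Let $\Xi$ be its type class, and let $\Omega$ be the set of typical outputs. Then $|\Omega|\le e^{K(H(Y)+\eta)}$, and again $\Pr(x\in\Omega\mid X)\to1$.

Put $Q=\lfloor e^{K(I(V;Y)-\eta)}\rfloor$. Since $I(V;Y)\ge\tau(P)>5\eta$, we have $Q\ge e^{\eta K}$. A false record is jointly typical with $x$ with probability at most $e^{-K(I(V;Y)-o(1))}$, so $\mathbf EP^*\to1$.

If $t(A)>\alpha$, then $|\Xi|=e^{K(H(V)-o(1))}$ and Lemma 2 give $I(U;V)\le I(V;Y)$, where $V$ has law $P$. Hence $H(Y\mid U)\ge H(Y\mid V)+\tau(P)$, and
$$|A|\ge a:=D^Ke^{K(H(Y\mid V)-2\eta)}.$$

In both cases we have shown that
$$t(A)\le\alpha+\frac{|A|}a\quad\text{for all }A\subset\Omega,\qquad\frac{|\Omega|}{aQ}\le2e^{4\eta K}D^{-K}.$$
Take $\delta=\min(\gamma,\eta)/3$ and pad the words to $\lfloor e^{\delta K}\rfloor$ bits. Condition on the rule, if it is random. Apply Theorem 2 with $S=Qe^{\delta K}$, $T=D'^K$ and $T'=D^Ke^{-5\eta K}$. Then $\ln S=O(K)$, and
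$$\frac bQ\le e^{(\delta-\eta)K},\quad
\frac{b\alpha S}{Q}\le e^{(2\delta-\gamma)K},\quad
\frac{b|\Omega|T'}{aQ}\le2e^{(\delta-\eta)K},\quad
\frac{bST}{QT'}\le e^{(2\delta-\eta)K}.$$
Thus (2) is $O(1/K)$. Pairs outside $\Gamma$ contribute $o(1)$. Q.E.D.

### 3.2 *The Size of the Effect*

The inequality $D\ge\sqrt2$ is a form of Shannon's entropy power inequality. To settle the case of equality we need a remainder which does not depend on $V$. We obtain one from the Hermite expansion used by Brown [10].

THEOREM 5. *In the additive case,*
$$2\le D^2\le1+2\pi e\,\sigma_E^2\,e^{-2h},$$
*and $D=\sqrt2$ if and only if $G$ is normal.*

PROOF. For the upper bound take $U$ constant. Let $V$ be a truncated normal variable with entropy $h$ and variance arbitrarily near $e^{2h}/(2\pi e)$. Bound $H(V+G)$ by the entropy of a normal variable of the same variance. For normal $G$ the resulting bound on $D^2$ is 2.

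For the lower bound let $V$ be bounded, of finite entropy, and independent of $G$. With independent standard normal $Z$ and $Z'$, put $V_t=V+\sqrt t\,Z$, $G_t=G+\sqrt t\,Z'$, and
$$\Delta(t)=H(V_t+G_t)-\tfrac12H(V_t)-\tfrac12H(G_t).$$
The function $\Delta$ is continuous at 0 and tends to $\frac12\ln2$ as $t\to\infty$. By de Bruijn's identity, the derivative of an entropy with respect to the added normal variance is half the Fisher information. These facts hold for all variables of finite variance and finite entropy [11].

Let $\rho_1,\rho_2,\rho_3$ be the logarithmic derivatives of the densities of $V_t$, $G_t$ and $V_t+G_t$. The variable $\rho_3(V_t+G_t)$ is the conditional expectation, given the sum, of both $\rho_1(V_t)$ and $\rho_2(G_t)$. Therefore
$$-\Delta'(t)=\tfrac14\mathbf E\rho_1^2+\tfrac14\mathbf E\rho_2^2-\mathbf E\rho_3^2
=\tfrac14\mathbf E\big[\rho_1(V_t)+\rho_2(G_t)-2\rho_3(V_t+G_t)\big]^2 .$$

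Condition on $V$ and $G$. Expand the three terms in the normalized Hermite polynomials $e_j$ of $Z$, of $Z'$, and of $Z''=(Z+Z')/\sqrt2$. Terms of different degrees are orthogonal. For $j\ge2$ the unit vectors $e_j(Z)$ and $e_j(Z')$ are orthogonal, and each has inner product $2^{-j/2}$ with $e_j(Z'')$. So the squared distance of $e_j(Z')$ from the span of the other two is
$$1-\frac1{2^j-1}\ge\frac23.$$

It follows that $-\Delta'(t)\ge\kappa(t)/6$, where
$$\kappa(t)=\mathbf E_G\,\min_{a_0,a_1}\,\mathbf E_{Z'}\big[\rho_2(G+\sqrt t\,Z')-a_0-a_1Z'\big]^2 .$$
This function does not involve $V$. Integrating, we get
$$H(V+G)\ge\tfrac12H(V)+\tfrac12h+\tfrac12\ln2+\tfrac16\int_0^\infty\kappa(t)\,dt .$$
Apply this for each value of $U$ and average. The result is $\ln D\ge\frac12\ln2+\frac16\int\kappa$.

If $\kappa(t)=0$ for some $t>0$, then $\rho_2$ is affine. Thus $G_t$ is normal, and division of characteristic functions shows that $G$ is normal. Q.E.D.

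THEOREM 6. *In the finite case, $D=1$ if and only if any two rows of $w$ are equal or have disjoint supports. For a binary measurement which is reversed with probability $p\le\frac12$,*
$$\ln D=H_2(2p(1-p))-H_2(p),$$
*where $H_2$ is the binary entropy function.*

PROOF. If the condition on the rows holds, let $U$ be the row $w(\cdot\mid V)$. Then $I(U;V)=I(V;Y)$ and $I(V;Y\mid U)=0$.

Otherwise let $P$ be uniform on two values whose rows differ but share an outcome $y$. Suppose $\tau(P)=0$. A minimizing $U$ then has $I(U;Y)=I(V;Y)\ge I(U;V)$, so $I(U;V\mid Y)=0$. Hence the law of $U$ given either value of $V$ equals its law given $Y=y$. Thus $U$ is independent of $V$, and $\tau(P)=I(V;Y)>0$, a contradiction.

In the binary case, take for $U$ a second, independent measurement of $V$. It differs from $Y$ with probability $2p(1-p)$, which gives the upper bound for every $P$. For uniform $P$ the constraint reads $H(V\mid U)\ge H_2(p)$. By the theorem of Wyner and Ziv [12], this implies $H(Y\mid U)\ge H_2(2p(1-p))$. Q.E.D.

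TABLE I. THE CONSTANT $D$ FOR SOME ERROR LAWS

| Error in one measurement | $D$ |
|---|---|
| Normal | $\sqrt2$ |
| Two-sided exponential | $\sqrt2<D<1.469$ |
| Uniform on an interval | $\sqrt2<D<1.557$ |
| Binary, $p=0.1$ | $\simeq1.158$ |

## 4. *Summary and Comments*

Theorems 3 and 4 show that, for trees of nearly linear size, the hardest files are random ones packed nearly as densely as reliable recognition allows. On these files, fitting the tree to the data does not reduce the exponent. For normal errors the optimal scheme amounts to rounding each record to a net at distance about $\sigma_E\sqrt K$, and inspecting the net points within about $\sigma_E\sqrt{2K}$ of the measurement. Its cost is about $2^{K/2}\ln Q$ for every arrangement of the records and every value of $\sigma_E$.

The filing method itself is not new. Panigrahy [13] searched several bins while storing each record once. For random data, Willems [14] and Farhadzadeh and Willems [15] gave information formulas for two-stage searches, and Dubiner [16] did so for bucketing codes. For random points on a sphere, the exponents of spherical filters were found in [5] and [17]; the number $2^{K/2}$ and the curve of Section 5 are limiting cases of those exponents. The contribution of Theorem 3 is that the exponent of the densest random file suffices for all files, at essentially the best accuracy.

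The sharp lower bounds of [18] and [19] concern lists or hash functions chosen independently of the data. Andoni and Razenshteyn [20] allow data-dependent hash functions of short description, and bound their collision probabilities. Pestov [21] gives lower bounds for metric trees with tests of small combinatorial dimension, without determining an exponent. Lemma 1 is a counting argument in the spirit of these two papers. Bazzani and Dasgupta [22] analyze the particular case of $k$-d trees. Theorem 4 determines the exponent for all trees and rules of Section 2 that satisfy its size limits.

The restriction to trees matters. We have proved nothing about walks on general graphs, or about programs which use the contents of one branch to choose an address in another. In a related problem, McCauley [23] has shown that a program of the latter kind can beat the bound of [18]. Our results are also asymptotic in $K$, and the error terms need not be small for a modest number of measurements.

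## 5. *Exact Formula for Added Storage*

For normal errors we can also say what is gained by filing each record many times.

THEOREM 7. *Let the errors be normal, let $0<\theta\le\pi/2$, and put $D_\theta=1/\cos(\theta/2)$.*

(1) *For every $\delta>0$, Theorem 3 holds with $D_\theta$ in place of $D$, for trees of at most $Qe^{\delta K}(\sin\theta)^{-K}$ nodes and large $K$.*

(2) *If $\theta>\pi/3$, Theorem 4 holds with $D_\theta$ in place of $D$, for trees of at most $Qe^{\delta K}(\sin\theta)^{-K}$ nodes having at most $e^{\delta K}$ nodes on any path.*

PROOF. Take $\sigma_E=1$, and let $\mathcal V_n(r)$ be the volume of the $n$-dimensional ball of radius $r$. It is at most $(2\pi er^2/n)^{n/2}$, and equals this quantity up to a factor $e^{o(n)}$. Let $\eta>0$ be small.

(1) Use blocks whose lengths $n$ lie between $\sqrt K$ and $2\sqrt K$, and put $r^2=n(1+\eta)$. In each block choose
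$$\big\lceil(4r)^ne^{n\eta}/\mathcal V_n(r\sin\theta)\big\rceil$$
independent uniform centers in a cube of side $4r$, and repeat them periodically. The cell of a center is the ball about it of radius $2r\sin(\theta/2)$. File $X$ under all product cells whose centers are within $r$ of $X$ in every block.

With probability tending to 1, $\|x-X\|\le r$ in every block. The centers serving both $X$ and $x$ are those in an intersection of two balls, whose volume is least when $\|x-X\|=r$. In that position the intersection contains a cone of height $r(1-\cos\theta)$ over an $(n-1)$-dimensional ball of radius $r\sin\theta$. Its volume is therefore at least $\mathcal V_n(r\sin\theta)e^{-o(n)}$. So in all blocks it contains a center, with probability tending to 1.

For large $K$ the expected number of cells of $X$ is at most $e^{2\eta K}(\sin\theta)^{-K}$, and $\mathbf EM(x)\le e^{2\eta K}D_\theta^K$. Cut or pad each record's list of cells to the length $R=\lceil e^{3\eta K}(\sin\theta)^{-K}\rceil$. By Markov's inequality a given list is cut with probability $o(1)$.

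All cells have the same volume, which is at most $(2\pi e(1+\eta))^{K/2}(2\sin(\theta/2))^K$. Also $g(x\mid X)\le(2\pi e)^{-K/2}e^{\eta K}$ with probability tending to 1. Thus the hypothesis of Theorem 1 holds with $T=e^{5\eta K}D_\theta^K$ and $1/K\le\epsilon\to0$, and the assertion follows.

(2) Now let $r^2=K(1+\eta)$. Take $\Xi$ and $\Omega$ as in the additive case of Theorem 4, and put $Q=\lfloor L^K/\mathcal V_K(r)\rfloor$. Fix $L$ so large that $|\Omega|\le L^Ke^{\eta K}$ and $Q\ge e^{\eta K}$. The error lies in a ball of squared radius $K(1+\eta/2)$ with probability tending to 1, so $\mathbf EP^*\to1$ as before.

Let $\Gamma$ consist of the pairs in $\Xi\times\Omega$ with $K(1-\eta)\le\|x-X\|^2\le r^2$. Its probability tends to 1 uniformly in $X$, and on it $g(x\mid X)\le e^{\eta K}/\mathcal V_K(r)$.

Let $|A|=\mathcal V_K(ur)$ with $u>0$. The set $\{X\in\Xi:\pi_A(X)\ge t(A)\}$ has volume at least $L^K/Q$, so it has a subset $E$ of volume $\mathcal V_K(r)$. By the Riesz rearrangement inequality [24, Th. 3.7], the volume of $\{(X,x)\in E\times A:\|x-X\|\le r\}$ does not decrease when $E$ and $A$ are replaced by concentric balls of the same volumes. Hence
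$$t(A)\,\mathcal V_K(r)^2\le e^{\eta K}|\mathcal K|,\qquad
\mathcal K=\{(X,x):\|X\|\le r,\ \|x\|\le ur,\ \|x-X\|\le r\}.$$

For a uniform point of $\mathcal K$, each pair $(X(k),x(k))$ has the same covariance matrix $\Sigma$. The normal bound on entropy gives $|\mathcal K|\le(2\pi e\sqrt{\det\Sigma})^K$. Here $\sqrt{\det\Sigma}$ is twice the area of a triangle whose squared sides are at most $1+\eta$, $1+\eta$ and $u^2(1+\eta)$. It is therefore at most $(1+\eta)\psi(u)$, where
$$\psi(u)=u\sqrt{1-u^2/4}\quad(u\le\sqrt2),\qquad\psi(u)=1\quad(u\ge\sqrt2).$$
Thus $t(A)\le e^{2\eta K}\psi(u)^K$ for large $K$.

The function $\psi(u)$ is nondecreasing and $\psi(u)/u$ is nonincreasing. For $0<\theta'<\theta$, comparison with $u=2\sin(\theta'/2)$ gives $t(A)\le\alpha+\beta|A|$, where
$$\alpha=e^{2\eta K}(\sin\theta')^K,\qquad\beta=e^{2\eta K}D_{\theta'}^{-K}/\mathcal V_K(r).$$

Since $\theta>\pi/3$, we can fix $\theta'<\theta$ such that $D_{\theta'}>D'$ and $D_{\theta'}\sin\theta>1$. Apply Theorem 2 with $T=D'^K$, $T'=e^{-4\eta K}D_{\theta'}^K$ and $\delta=\eta/2$, padding the words as before. The terms $d/Q$ and $b/Q$ are handled as in Theorem 4, and the others satisfy
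$$\frac{b\alpha S}Q\le e^{3\eta K}\Big(\frac{\sin\theta'}{\sin\theta}\Big)^K,\qquad
\frac{b\beta|\Omega|T'}Q\le2e^{-\eta K/2},\qquad
\frac{bS\ell}{QT'}\le\frac{e^{6\eta K}}{(D_{\theta'}\sin\theta)^K}.$$
For small $\eta$ all three tend to 0 exponentially, and $T'\ge2T$ for large $K$. Q.E.D.

As the storage per record grows from 1 toward $(4/3)^{K/2}$, the dimensional effect for trees of subexponential depth thus falls from $\sqrt2$ toward $\sqrt{4/3}$. For $\theta\le\pi/3$ we have proved only the upper bound.
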